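# Policy Learning for Localized Interventions beyond Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

How large can an intervention on a high-dimensional treatment be before observational data stop telling us who should receive it? We answer this question for nudge policies, which shift each unit's treatment subject to a prescribed marginal distribution of shifts. Estimating the effect of one nudge can require a sample exponential in its squared length. We show that policy learning escapes this barrier. It suffices to control the covariance between the propensity ratios of two independently drawn nudges, however large their variances are. Under this *cross-overlap* condition, a doubly robust learner has regret of order $n^{-1/4}$, plus a product of nuisance errors, for every bounded response surface in every dimension. The rate $n^{-1/4}$ is minimax optimal.

For every propensity with a Lipschitz score and Gaussian nudges of covariance $\Sigma$, cross-overlap is governed by $\operatorname{tr}\Sigma^2$ rather than $\operatorname{tr}\Sigma$. When the propensity is known, the rate is attained in polynomial time. The dependence on $\operatorname{tr}\Sigma^2$ is necessary for every well-conditioned log-concave propensity. For such propensities in dimension $d$, nudges of length $d^{1/4}$ can be allocated near-optimally from polynomially many observations, although evaluating any one of them takes $\exp(\Omega(\sqrt d))$.

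## 1 INTRODUCTION

Observational data support a decision only if they contain evidence about its consequences. In causal inference this requirement is usually expressed as overlap: the treatments produced by an intervention should resemble those that were recorded. For a treatment with many continuous coordinates, overlap is a severe restriction.

Marmarelis et al. (2024) proposed to *nudge* the observed treatments. They fix the marginal distribution of nudges, called the *nudge prior*, estimate the effect of each nudge, and allocate nudges to units by optimal transport. Their theory establishes consistency for a surrogate objective, without a rate. Their introduction asks how small an intervention has to be, and their discussion calls for guarantees on the true effect of the learned policy.

The apparent answer to the first question is that a nudge should move the treatment by a bounded number of standard deviations in total. Longer nudges have effects that cannot be estimated at reasonable sample sizes (§2). We show that policies remain learnable far beyond that point, and we locate the actual limit.

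The argument has four parts.

- We replace overlap by a condition on pairs of nudges and show that it makes all tailored policies simultaneously estimable (§3, Theorem 1).
- We verify the condition for every propensity with a Lipschitz score, up to the Hilbert–Schmidt scale of the nudge covariance (Theorem 2).
- We give a polynomial-time learner (§4, Theorem 3).
- We prove that neither the rate nor the scale can be improved (§6).

The response surface is assumed only to be bounded and measurable.

**Example (vegetation maps).** Let the treatment be a map of vegetation with $d$ modes, standardized by their natural variability. Suppose the nudge variance of mode $i$ is a small constant times $i^{-2/3}$. A typical nudge has squared length of order $d^{1/3}$, so under a Gaussian propensity its effect takes $\exp(\Omega(d^{1/3}))$ observations to estimate. The squared variances are summable, however. The sample size needed to allocate these nudges near-optimally among a few types of terrain therefore does not depend on the resolution $d$.

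**Relation to policy learning.** Athey and Wager (2021) obtain root-$n$ regret for binary decisions, including whether to apply an infinitesimal nudge. Results for continuous actions use smoothness or a parametric form of the response (Ai et al., 2024; Demirer et al., 2019). Jin et al. (2025) need overlap only for the optimal policy, but work with finitely many actions and a class of bounded combinatorial dimension. Recent work on functional treatments evaluates prespecified policies (Jiang et al., 2026; Barnard et al., 2026).

Among transport formulations, Hazard and Kitagawa (2025) bound regret in terms of the error of a given cost estimator, and Sunada and Izumi (2025) treat parametric costs. Our question is whether the costs can be learned well enough at all. It is familiar that marginalizing importance weights reduces their variance (e.g., Saito and Joachims, 2022). The difficulty here is to do so uniformly over an infinite-dimensional set of transport plans.

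**Relation to random translations.** For smooth product measures, a fixed translation preserves absolute continuity when it lies in $\ell^2$ (Shepp, 1965). For independent symmetric random translations, an $\ell^4$ condition suffices (Kitada and Sato, 1989). Theorem 2 extends this phenomenon, in quantitative form and for pairs of translations, to densities with neither product structure nor log-concavity. The same scale appears in proximal sampling (Fan et al., 2023). Pairwise correlations of likelihood ratios are a standard tool for lower bounds (e.g., Feldman et al., 2017), whereas we use them for an upper bound.

## 2 ESTIMATING NUDGE EFFECTS

We first explain why nudges cannot be evaluated one at a time. Throughout, $c$ and $C$ are positive universal constants that may change between occurrences.

### 2.1 Problem Setup

We observe $n$ independent copies of $(Y,T,X)$, with outcome $Y\in[0,1]$, treatment $T\in\mathbb R^d$, and arbitrary covariates $X$.

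**Assumption 1** (Potential Outcomes)**.** The potential outcomes $Y(t)\in[0,1]$ satisfy $Y=Y(T)$ and are independent of $T$ given $X$. The treatment has a positive conditional density $f(t|x)=e^{-V_x(t)}$.

The response surface is $\mu(t,x)\triangleq\mathbb E[Y(t)\mid X=x]$. For a nudge $\xi\in\mathbb R^d$, write

$$\Delta_\xi\mu(t,x)\triangleq\mu(t+\xi,x)-\mu(t,x),\qquad \eta_\xi(t,x)\triangleq\frac{f(t-\xi|x)}{f(t|x)}.$$

A change of variables gives the nudge effect as $\mathbb E[\Delta_\xi\mu]=\mathbb E[(\eta_\xi-1)Y]$. This identity becomes useless for long nudges, much as in importance sampling (Chatterjee and Diaconis, 2018).

**Proposition 1** (Single Nudges)**.** *Suppose $f$ is known and $\nabla^2V_x\succeq L_0I$ for all $x$, where $L_0>0$. If $n\le\frac18\exp(L_0|\xi|^2/8)$, then every estimator of $\mathbb E[\Delta_\xi\mu]$ has mean absolute error at least $1/4$ for some response surface.*

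### 2.2 Our Approach

Let $p$ denote the nudge prior.

**Definition 1** (Cross-Overlap)**.** For $b\ge2$, set

$$\chi_x(\xi,\xi')\triangleq\int\eta_\xi(t,x)\,\eta_{\xi'}(t,x)\,f(t|x)\,\mathrm dt-1,\qquad \kappa_b(f)\triangleq\sup_x\|\chi_x\|_{L^b(p\otimes p)}.$$

Ordinary overlap controls the diagonal $\chi_x(\xi,\xi)$, which is the conditional variance of $\eta_\xi$. Cross-overlap controls only typical off-diagonal values. For the propensity $N(m(x),I)$ we have $\chi_x(\xi,\xi')=e^{\langle\xi,\xi'\rangle}-1$. If $p=N(0,\sigma^2I)$, the exponent is about $\sigma^2d$ on the diagonal and of order $\sigma^2\sqrt d$ off it.

To see where the rate comes from, regard $\chi$ as an operator on $L^2(p)$, with eigenvalues $\lambda_1,\lambda_2,\dots$ satisfying $\sum\lambda_i^2\le\kappa_2^2$. Estimating the nudge-effect function along the $i$th eigenfunction costs variance at most $\lambda_i/n$. If we keep only eigenvalues above $\lambda$, the total variance is at most $\kappa_2^2/(\lambda n)$ and the squared bias is at most $\lambda$. These balance at error $\sqrt{\kappa_2}\,n^{-1/4}$. The trace, which may be exponentially large, never enters.

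## 3 LEARNING NUDGE POLICIES

Policies may use features $U$ that are a function of $X$. Let $\mathcal G$ be a finite collection of *groupings*, such as decision trees. Each $g\in\mathcal G$ partitions the values of $U$ into at most $K$ groups, with known population shares $q_j\ge1/R$.

**Definition 2** (Tailored Policies)**.** A policy $\pi\in\Pi$ consists of a grouping $g\in\mathcal G$ and arbitrary nudge distributions $\nu_j$, one for each group, such that $\sum_jq_j\nu_j=p$. Its effect and regret are

$$J(\pi)\triangleq\mathbb E[\Delta_\pi\mu],\quad\text{where }\ \Delta_\pi\mu\triangleq\int\Delta_\xi\mu\;\nu_{g(U)}(\mathrm d\xi),\qquad\operatorname{Reg}(\pi)\triangleq\sup_{\Pi}J-J(\pi).$$

These are the groupwise-constant policies in the program of Marmarelis et al. (2024). Averaging any other feasible policy within groups gives a member of $\Pi$. Doing so changes its effect by at most the largest within-group oscillation of $u\mapsto\mathbb E[\Delta_\xi\mu\mid U=u]$.

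**Note on notation.** Nuisance estimates $\hat\mu\in[0,1]$ and $\hat f>0$ come from an independent data split and are treated as fixed. The conditional density $\hat f$ induces ratios $\hat\eta_\xi$. For any $b\ge2$ with $0<\kappa_b(\hat f)<\infty$, put

$$\Lambda\triangleq\kappa_b(\hat f)\,R^{2/b}\log(eR),\qquad D\triangleq K+\log|\mathcal G|.$$

### 3.1 The Complexity of Tailoring

The marginal constraint forces $\nu_j\le Rp$. For such a probability measure $\nu$, define the averaged ratio $r_\nu\triangleq\int\hat\eta_\xi\,\nu(\mathrm d\xi)-1$. The next lemma shows that few of these functions are appreciably different.

**Lemma 1** (Dimension-Free Entropy)**.** *Let $\hat Q$ be any law of $(T,X)$ with conditional density $\hat f$. In $L^2(\hat Q)$, every $r_\nu$ with $\nu\le Rp$ has norm at most $\sqrt\Lambda$. Any collection of them with pairwise distances above $\lambda$ has log-cardinality at most $C\Lambda^2/\lambda^4$.*

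### 3.2 A Doubly Robust Policy Learner

From now on, $\hat Q$ picks an observed $X_i$ uniformly and draws $T$ from $\hat f(\cdot|X_i)$. Let $r_\pi$ equal $r_{\nu_j}$ on group $j$. Assume $n\ge D$, and set

$$\delta\triangleq\sqrt\Lambda\,(D/n)^{1/4},\qquad\lambda_k\triangleq2^{-k}\sqrt\Lambda,\qquad N\triangleq\min\{k\ge1:\lambda_k\le\delta\}.$$

Applying Lemma 1 within each group of each grouping gives a $\lambda_k$-net of $\{r_\pi\}$ in $L^2(\hat Q)$ with log-cardinality at most $CD\Lambda^2/\lambda_k^4$. Let $r_\pi^k$ be a nearest net point, with $r^0_\pi=0$. We truncate the increments $v_\pi^k\triangleq r_\pi^k-r_\pi^{k-1}$ separately, in the spirit of Ossiander (1987):

$$\tilde r_\pi\triangleq\sum_{k=1}^Nv_\pi^k\,\mathbf 1\{|v_\pi^k|\le M_k\},\qquad M_k\triangleq\frac{\lambda_k^2}{\delta\alpha_k},\qquad\alpha_k\triangleq\frac\delta{\lambda_k}+\frac1N.$$

These weights replace the propensity ratio in the usual doubly robust score (Díaz and van der Laan, 2012; Marmarelis et al., 2024):

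$$\hat J(\pi)\triangleq\frac1n\sum_{i=1}^n\Big\{\tilde r_\pi(T_i,X_i)\,[Y_i-\hat\mu(T_i,X_i)]+\Delta_\pi\hat\mu(T_i,X_i)\Big\}.\tag{1}$$

The learner $\hat\pi$ maximizes $\hat J$ to within $1/n$. For measurability, nets and maximizers are chosen from countable sets that are dense in total variation. This does not change $\sup_\Pi J$.

## 4 A POLYNOMIAL-TIME ALGORITHM

The nets in §3.2 are exponentially large. For one grouping, a known propensity, and $p=N(0,\Sigma)$, the spectral argument of §2.2 can be implemented directly. Substituting $t\mapsto t+\xi+\xi'$ in Definition 1 gives

$$1+\chi_x(\xi,\xi')=\int e^{F_x(t;\xi,\xi')}f(t|x)\,\mathrm dt,\tag{2}$$

where

$$F_x(t;\xi,\xi')\triangleq V_x(t+\xi+\xi')-V_x(t+\xi)-V_x(t+\xi')+V_x(t).$$

This lets us simulate the kernel stably. Within a group, let $\hat H(\xi,\xi')\triangleq\exp F_x(t;\xi,\xi')$, where every call draws a fresh $x$ uniformly from the group's observed covariates and a fresh $t\sim f(\cdot|x)$. We delete the diagonal of the Gram matrix, as Koltchinskii and Giné (2000) do for Hilbert–Schmidt operators.

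**Algorithm 1: Cross-Overlap Policy Learner**

1. Draw $\xi_1,\dots,\xi_M$ independently from $p$, with $M=n^3+1$.
2. For each group $j$ with $n_j\ge1$ observations:
   - Form the symmetric matrix with $\mathbf H_{kl}=\hat H(\xi_k,\xi_l)/(M-1)$ for $k<l$ and $\mathbf H_{kk}=0$.
   - For each member $i$, draw $\xi'_{i1},\dots,\xi'_{iM}$ independently from $p_i=N(\Sigma\nabla V_{X_i}(T_i),\Sigma)$. Set $\omega_{il}=\eta_{\xi'_{il}}(T_i,X_i)\,p(\xi'_{il})/p_i(\xi'_{il})$.
   - Compute $y_k=(n_jM)^{-1}\sum_{i,l}Y_i\,\omega_{il}\,\hat H(\xi_k,\xi'_{il})$.
   - Set $z_j=(\mathbf H^2+n_j^{-1}I)^{-1}\mathbf Hy$.
3. Set $z_j=0$ for empty groups. Maximize $\sum_{j,k}\gamma_{jk}z_{jk}$ over $\gamma\ge0$ with row sums $q_j$ and column sums $1/M$.
4. Give a unit in group $j$ the nudge $\xi_k$ with probability $\gamma_{jk}/q_j$.

The learned policy includes the algorithm's internal randomization, so its nudge marginal is exactly $p$.

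## 5 ESTIMATION PROPERTIES

Our first theorem needs no smoothness and allows any nudge prior. Measure the nuisance errors by

$$\varepsilon_f\triangleq\|f/\hat f-1\|_4,\qquad\varepsilon_\mu\triangleq\|\hat\mu-\mu\|_4,$$

where $X$ has its true law and $T$ is drawn from $\hat f(\cdot|X)$.

**Theorem 1** (Learning under Cross-Overlap)**.** *Under Assumption 1, for $n\ge D$, both $\mathbb E\sup_\pi|\hat J(\pi)-J(\pi)|$ and $\mathbb E\operatorname{Reg}(\hat\pi)$ are at most*

$$C\left[\big(1+\varepsilon_f\log^2(en)\big)\sqrt\Lambda\Big(\frac Dn\Big)^{1/4}+\sqrt{\frac{D\log(eR)}n}+\big(1+\sqrt\Lambda\big)\,\varepsilon_f\,\varepsilon_\mu\right].$$

The bound concerns the true policy effect. It contains neither $d$ nor the variance of any individual ratio. Cross-overlap is required only of the fitted propensity, so it can be checked. We next verify it for a large class of models.

**Assumption 2** (Lipschitz Score)**.** The prior is $p=N(0,\Sigma)$ with $\Sigma\succ0$. Each $V_x$ is twice continuously differentiable, with $\|\nabla^2V_x\|_{\rm op}\le L$. Write

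$$a\triangleq L\|\Sigma\|_{\rm op},\qquad h\triangleq L\sqrt{\operatorname{tr}\Sigma^2}.$$

The propensity may be multimodal, have dependent coordinates, and vary arbitrarily with $x$.

**Theorem 2** (Hilbert–Schmidt Scale)**.** *Under Assumption 2, for $2\le b\le c/a$,*

$$\kappa_b(f)\le Cbh\,e^{Cbh^2}.$$

The theorem applies equally to a fitted density $\hat f$ that satisfies Assumption 2. Taking $b=2\log(eR)$ in Theorems 1 and 2 gives the following.

**Corollary 2.1** (Many Groups)**.** *Suppose also that $\hat f=f$, $a\log(eR)\le c$, and $h^2\log(eR)\le1$. Then*

$$\mathbb E\operatorname{Reg}(\hat\pi)\le C\sqrt h\,\log(eR)\,(D/n)^{1/4}+C\sqrt{D\log(eR)/n}.$$

The efficient learner has the same rate in $n$.

**Theorem 3** (Efficient Learning)**.** *Let Assumptions 1 and 2 hold with $a\le c$, a known propensity, and one grouping. Algorithm 1 has expected regret at most*

$$Ce^{Ch^2}K^{3/4}n^{-1/4}.$$

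*It uses $\operatorname{poly}(n,d,K)$ arithmetic operations, draws from $p$ and $f$, and evaluations of $V$ and $\nabla V$.*

## 6 LOWER BOUNDS

The following results apply to all learners, including randomized ones that know the propensity.

**Theorem 4** (Optimal Rate)**.** *Let $K\ge2$, $n\ge CK^2$, and $0<h\le1$. Take $K$ equal groups, $d=K-1+\lceil n/K\rceil$, $f=N(0,I_d)$, and $\Sigma=hd^{-1/2}I_d$. For every learner there is a response surface with*

$$\mathbb E\operatorname{Reg}\ge c\sqrt{h\log K}\,(K/n)^{1/4}.$$

Thus $n^{-1/4}$ is the exact minimax rate when the dimension is unrestricted. For $K/n\le h^2\le1/\log(eK)$, Corollary 2.1 is also optimal in $h$ and $K$, up to a factor of order $\sqrt{\log K}$.

The second bound holds for every strongly log-concave propensity and every shape of covariance.

**Theorem 5** (Optimal Scale)**.** *Suppose $\nabla^2V_x\succeq L_0I$ for all $x$, with $L_0>0$, $p=N(0,\Sigma)$, and two equal groups. Put $a_0=L_0\|\Sigma\|_{\rm op}$ and $h_0=L_0\sqrt{\operatorname{tr}\Sigma^2}$. If $a_0\le1$ and $h_0^2\ge C\log(2n/a_0)$, then for every learner there is a response surface with*

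$$\mathbb E\operatorname{Reg}\ge\sqrt{a_0}/10.$$

Theorems 3 and 5 together determine how small is small enough.

**Corollary 5.1** (Sample Complexity)**.** *Let Assumptions 1 and 2 hold with a known propensity, $\nabla^2V_x\succeq L_0I$, $a\le c$, and two equal groups. For $0<\epsilon<\sqrt{a_0}/10$, the least sample size $n^\star$ with minimax regret at most $\epsilon$ satisfies*

$$\tfrac12a_0\exp\big(cL_0^2\operatorname{tr}\Sigma^2\big)\;\le\;n^\star\;\le\;C\epsilon^{-4}\exp\big(CL^2\operatorname{tr}\Sigma^2\big).$$

For comparison, Proposition 1 requires $\exp(\Omega(L_0\operatorname{tr}\Sigma))$ observations to evaluate a typical single nudge. For isotropic priors with $L_0\asymp L\asymp1$, a sample polynomial in $d$ supports policy learning up to nudge length of order $(d\log d)^{1/4}$. It cannot support evaluation beyond order $\sqrt{\log d}$.

**Remark (size of the gain).** Regret should be compared with what tailoring can gain. Under Assumption 2, shifting $f$ by $v$ costs KL divergence at most $L|v|^2/2$. By Pinsker's inequality, each group's nudge effect is therefore $\sqrt L/2$-Lipschitz in $\xi$. Gaussian concentration then shows that no policy beats untailored assignment by more than $\sqrt{(a\log K)/2}$.

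When $L_0\asymp L$, the regret in Theorem 5 is thus a constant fraction of the largest possible gain. For isotropic nudges with $h\asymp1$ and fixed $K$, that gain has order $d^{-1/4}$, and our upper bounds become informative once $n\gg d$. In the example of §1 the gain can be of constant order.

## 7 DISCUSSION

The nudge prior was introduced as a budget and a trust region. It also prevents a group from concentrating on a negligible set of nudges. The second moment of a group's averaged ratio is then an integral over pairs of nudges, which in high dimension are nearly orthogonal.

This averaging cannot be done by plain sampling from the prior. For a standard Gaussian propensity, $\mathbb E\sqrt{\eta_\xi}=e^{-|\xi|^2/8}$. Once $|\xi|^2\gg\log n$, a polynomial-size table of ratios at nudges drawn from the prior is nearly zero with high probability, so it cannot correct the outcome model. Algorithm 1 avoids this by adapting its proposals to each observed treatment.

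**Possible extensions.** Gaussian priors are not essential to Theorem 1. Suppose $\mathbb Ee^{\langle y,\xi\rangle}\le e^{y^\top\Sigma y/2}$ for all $y$. Then $\mathbb Ee^{b\langle\xi,\xi'\rangle}\le\det(I-b^2\Sigma^2)^{-1/2}$ whenever $b\|\Sigma\|_{\rm op}<1$. Under a unit-covariance Gaussian propensity, all such priors have cross-overlap at the Hilbert–Schmidt scale. Centering does matter, since a drift common to all nudges does not average out.

**Future work.** Theorem 1 needs a small product of nuisance errors, which in high dimension requires some structure in the propensity or the response. Algorithm 1 assumes a known propensity, has a weaker guarantee in $K$, and has a running time of high degree. We have not evaluated it empirically. A practical algorithm with the full guarantee of Theorem 1 remains open.

## 8 CONCLUSION

Nudges can be allocated near-optimally even when their individual effects are far out of statistical reach. Cross-overlap suffices for doubly robust learning at the optimal dimension-free rate $n^{-1/4}$. For well-conditioned log-concave propensities and Gaussian nudges, the exponent in the required sample size is of order $\operatorname{tr}\Sigma^2$.

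## A PROOFS

We use four standard facts.

**(F1)** If $Z$ has density $e^{-V}$ with $\nabla^2V\succeq L_0I$ and $\phi$ is 1-Lipschitz, then $\mathbb P[\phi(Z)-\mathbb E\phi(Z)\ge y]\le e^{-L_0y^2/2}$ for $y\ge0$, and $\operatorname{Var}\phi(Z)\le1/L_0$ (Bakry et al., 2014).

**(F2)** Suppose $Z$ is centered and $\mathbb P[|\phi(Z)-\mathbb E\phi(Z)|\ge y]\le2e^{-y^2/4}$ for all convex 1-Lipschitz $\phi$ and all $y>0$. Then, by Adamczak (2015),

$$\mathbb P\big[|Z^\top AZ-\mathbb EZ^\top AZ|\ge y\big]\le2\exp\big(-c\min\{y^2/\|A\|_F^2,\ y/\|A\|_{\rm op}\}\big).$$

**(F3)** For a standard Gaussian vector $Z$ and an integrable $C^1$ function $\phi$, we have $\mathbb Ee^{\phi(Z)-\mathbb E\phi(Z)}\le\mathbb E\exp(\frac{\pi^2}8|\nabla\phi(Z)|^2)$ (Pisier, 1986).

**(F4)** If $\mathbb E_Pe^{\langle y,Z\rangle}\le e^{\sigma^2|y|^2/2}$ for all $y$, then $|\mathbb E_QZ|^2\le2\sigma^2\mathrm{KL}(Q\|P)$. This follows from the variational formula for KL divergence.

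In all lower bounds, outcomes are Bernoulli with mean $\mu$.

### A.1 Proof of Proposition 1

Let $S=\{(t,x):\langle t-\mathbb E[T|X=x],\xi\rangle>|\xi|^2/2\}$ and $\epsilon=e^{-L_0|\xi|^2/8}\le1/(8n)$. By (F1), both $\mathbb P[(T,X)\in S]$ and $\mathbb P[(T+\xi,X)\notin S]$ are at most $\epsilon$.

The responses $\mu=0$ and $\mu=\mathbf 1_S$ therefore have nudge effects at least $1-2\epsilon\ge3/4$ apart. Their sample laws are within $n\epsilon\le1/8$ in total variation. Le Cam's two-point bound gives error at least $\frac12\cdot\frac34\cdot\frac78>\frac14$. ∎

### A.2 Proof of Lemma 1

Let $\chi$ be the kernel of $\hat f$, averaged over the covariate law of $\hat Q$. Put $\beta=\kappa_b(\hat f)R^{2/b}$ and $\alpha=\log(eR)$, so that $\Lambda=\alpha\beta$. For any probability measure $\Gamma\le R^2\,p\otimes p$,

$$\|\chi\|_{L^2(\Gamma)}\le\|\chi\|_{L^b(\Gamma)}\le\beta.\tag{3}$$

Tonelli's theorem gives $\langle r_\nu,r_{\nu'}\rangle=\iint\chi\,\mathrm d\nu\,\mathrm d\nu'$. Hence $\|r_\nu\|^2\le\beta\le\Lambda$.

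Now let $r_{\nu_1},\dots,r_{\nu_M}$ have pairwise distances above $\lambda$, with $M\ge2$. Draw $S$ uniformly from $\{1,\dots,M\}$, and then draw $\xi_1,\xi_2,\dots$ independently from $\nu_S$. We show that a few draws identify $S$, using the conditioning argument of Raghavendra and Tan (2012).

Define $d_i=\mathbb E\,\mathrm{KL}(\operatorname{Law}(\xi_{i+1}\mid\xi_{1:i})\,\|\,p)\in[0,\alpha]$. By exchangeability,

$$I(\xi_{i+1};\xi_{i+2}\mid\xi_{1:i})=d_{i+1}-d_i.$$

For any integer $m\ge1$, this mutual information is therefore at most $\alpha/m$ for some $0\le i<m$.

For that $i$, let $\bar\nu=\mathbb E[\nu_S\mid\xi_{1:i}]$, $\Gamma=\mathbb E[\nu_S\otimes\nu_S\mid\xi_{1:i}]$, and $\Gamma'=\bar\nu\otimes\bar\nu$. Both $\Gamma$ and $\Gamma'$ satisfy (3). Writing $\gamma,\gamma'$ for their densities, Cauchy–Schwarz gives

$$\begin{aligned}\mathbb E\big[\|r_{\nu_S}-r_{\bar\nu}\|^2\mid\xi_{1:i}\big]&=\int\chi\,(\gamma-\gamma')\\&\le\Big(\int\chi^2(\sqrt\gamma+\sqrt{\gamma'})^2\Big)^{1/2}\Big(\int(\sqrt\gamma-\sqrt{\gamma'})^2\Big)^{1/2}\\&\le2\beta\sqrt{\mathrm{KL}(\Gamma\|\Gamma')}.\end{aligned}$$

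The expectation of this KL divergence is the conditional mutual information above. With $m=\lceil1024\beta^2\alpha/\lambda^4\rceil$, we obtain $\mathbb E\|r_{\nu_S}-r_{\bar\nu}\|^2\le\lambda^2/16$.

By Markov's inequality, the point nearest to $r_{\bar\nu}$ identifies $S$ with probability at least $3/4$. On the other hand, $I(S;\xi_{1:i})\le i\alpha$, because $\nu_S^{\otimes i}\le R^ip^{\otimes i}$. Fano's inequality yields

$$\tfrac34\log M\le\log2+1024\Lambda^2/\lambda^4.$$

Since $M\ge2$ forces $\lambda^2\le4\Lambda$, the term $\log2$ can be absorbed. ∎

### A.3 Proof of Theorem 1

Since $\operatorname{Reg}(\hat\pi)\le2\sup|\hat J-J|+1/n$, it suffices to bound the uniform error. Norms in this proof are under $\hat Q$, and $\hat Q\phi$ denotes the integral of $\phi$. Put $e=\mu-\hat\mu$, $\rho=f/\hat f$, and $Q=\rho\hat Q$. Averaging over the observed covariates gives

$$\mathbb E\|\rho-1\|_4^4=\varepsilon_f^4,\qquad\mathbb E\|e\|_4^4=\varepsilon_\mu^4.\tag{4}$$

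We have $\lambda_N\ge\delta/2$, $N\le C\log(en)$, and $\sum_k\delta/\lambda_k\le4$. Also $\|v_\pi^k\|_2\le3\lambda_k$, so truncation changes $v^k_\pi$ by at most $9\lambda_k^2/M_k=9\delta\alpha_k$ in $L^1$. Consequently,

$$\|\tilde r_\pi-r_\pi\|_1\le C\delta,\qquad\|\tilde r_\pi\|_2\le3\sqrt\Lambda.\tag{5}$$

With $\mathbb P_n$ denoting the sample average, Equation 1 decomposes as

$$\hat J(\pi)-J(\pi)=\underbrace{\mathbb P_n[\tilde r_\pi(Y-\hat\mu)]-Q[\tilde r_\pi e]}_{\text{(A)}}+\underbrace{Q[\tilde r_\pi e-\Delta_\pi e]}_{\text{(B)}}+\underbrace{\mathbb P_n\Delta_\pi\hat\mu+Q\Delta_\pi e-J(\pi)}_{\text{(C)}}.$$

**Term (A).** Condition on the covariates. At level $k$ there are at most $\exp(Cn\delta^4/\lambda_k^4)$ truncated increments $\phi$, each bounded by $M_k$. Since $\rho\le2+2(\rho-1)^2$,

$$Q\phi^2\le18\lambda_k^2+2M_k^2\|\rho-1\|_2^2.$$

The variables $\phi(T_i,X_i)(Y_i-\hat\mu(T_i,X_i))$ are independent, and their average mean is $Q[\phi e]$. Bernstein's maximal inequality bounds the expected largest deviation at level $k$ by

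$$C\Big[\big(\lambda_k+M_k\|\rho-1\|_2\big)\frac{\delta^2}{\lambda_k^2}+M_k\frac{\delta^4}{\lambda_k^4}\Big]\le C\Big[\frac{\delta^2}{\lambda_k}+N\delta\|\rho-1\|_2\Big].$$

Here we used $\alpha_k\ge\max\{\delta/\lambda_k,1/N\}$. Summing over $k$ and using (4) gives $\mathbb E\sup_\pi|(\mathrm A)|\le C\delta(1+N^2\varepsilon_f)$.

**Term (B).** A change of variables gives $\hat Q\Delta_\pi e=\hat Q[r_\pi e]$. Therefore

$$(\mathrm B)=\hat Q[(\tilde r_\pi-r_\pi)e]+\hat Q[(\rho-1)(\tilde r_\pi e-\Delta_\pi e)].$$

Jensen's inequality and the same change of variables show that

$$\|\Delta_\pi e\|_2\le\|e\|_2+\big(\hat Q[(1+r_\pi)e^2]\big)^{1/2}\le\big(1+(1+\Lambda)^{1/4}\big)\|e\|_4.$$

By (5) and Hölder's inequality, $|(\mathrm B)|\le C\delta+C(1+\sqrt\Lambda)\|\rho-1\|_4\|e\|_4$ for every $\pi$. By (4), the last product of norms has expectation at most $\varepsilon_f\varepsilon_\mu$.

**Term (C).** Let $\psi_\xi=\Delta_\xi\hat\mu(T,X)+\mathbb E[\Delta_\xi e\mid X]$, so that $|\psi_\xi|\le3$. For fixed $g$ and $\xi_1,\dots,\xi_K$, define

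$$Z(g,\xi_{1:K})=(\mathbb P_n-\mathbb E)\,\psi_{\xi_{g(U)}}.$$

Hoeffding's lemma gives $\mathbb Ee^{\theta|Z|}\le2e^{9\theta^2/(2n)}$ for $\theta>0$.

Term (C) is an average of $Z$ under a law with density at most $|\mathcal G|R^K$ relative to $\operatorname{Unif}(\mathcal G)\otimes p^{\otimes K}$. Jensen's inequality now gives

$$\mathbb E\exp\big(\theta\sup_\pi|(\mathrm C)|\big)\le2|\mathcal G|R^Ke^{9\theta^2/(2n)}.$$

Taking logarithms and optimizing $\theta$ yields $\mathbb E\sup_\pi|(\mathrm C)|\le C\sqrt{D\log(eR)/n}$. ∎

### A.4 Proof of Theorem 2

Fix $x$ and rescale the treatment so that $L=1$. We may assume $a\le1$. Call a random vector $Z$ *light*, and a random variable $W$ *small*, if respectively

$$\mathbb Ee^{\theta^2|Z|^2}\le e^{C\theta^2h^2}\quad(0\le\theta\le c/a),\qquad\mathbb Ee^{\theta|W|}\le Ce^{C\theta^2h^2}\quad(1\le\theta\le c/a).$$

By Hölder's and Jensen's inequalities, both properties survive domination, a bounded number of sums, and time averages, with changed constants. We use two more rules.

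- If $Z,Z'$ are light, then $|Z||Z'|$ is small. Indeed, $\theta|Z||Z'|\le\theta^2(|Z|^2+|Z'|^2)/2$ for $\theta\ge1$.
- If an adapted process $Z_\tau$ is uniformly light, then the Brownian integral $W=\int_0^1\langle Z_\tau,\mathrm dB_\tau\rangle$ is small. Indeed, $\mathbb Ee^{\pm\theta W}\le(\mathbb E\exp(2\theta^2\int_0^1|Z_\tau|^2\mathrm d\tau))^{1/2}$.

We will show that $F=F(T;\xi,\xi')$ is small when $T\sim f$ and $\xi,\xi'\sim p$ are independent.

**Coupling to a reversible diffusion.** Let $T_0=T$ and

$$\mathrm dT_\tau=-\tfrac12\Sigma\nabla V(T_\tau)\,\mathrm d\tau+\Sigma^{1/2}\mathrm dB_\tau.$$

This process is stationary and reversible with marginal $f$. Taking $\xi=\Sigma^{1/2}B_1$, we have

$$T+\xi=T_1+A,\qquad A\triangleq\tfrac12\int_0^1\Sigma\nabla V(T_\tau)\,\mathrm d\tau.$$

We use the forward–backward decomposition of Lyons and Zheng (1988). For $\phi\in C^1$ and $\tau\le1$,

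$$\phi(T_\tau)-\phi(T_0)=\tfrac12(\mathsf M-\mathsf M'),\qquad\mathsf M=\int_0^\tau\langle\Sigma^{1/2}\nabla\phi(T_r),\mathrm dB_r\rangle,\qquad\mathsf M'\overset{d}{=}\mathsf M.\tag{6}$$

For $\phi\in C^2$, this follows by applying Itô's formula to the path and its reversal and subtracting, which cancels the drift terms. Mollification extends it to $C^1$. It holds jointly for the coordinates of a vector-valued $\phi$.

**Step 1: $\Sigma\nabla V(T)$ and $A$ are light.** Integrating the inequality $e^{-V(t-y)}\ge e^{-V(t)+\langle y,\nabla V(t)\rangle-|y|^2/2}$ gives $\mathbb Ee^{\langle y,\nabla V(T)\rangle}\le e^{|y|^2/2}$ (cf. Negrea, 2022). With an independent standard Gaussian vector $Z$ and $\theta\le1/(2a)$,

$$\mathbb Ee^{\theta^2|\Sigma\nabla V(T)|^2}=\mathbb Ee^{\sqrt2\theta\langle\Sigma Z,\nabla V(T)\rangle}\le\det(I-2\theta^2\Sigma^2)^{-1/2}\le e^{2\theta^2h^2}.$$

Stationarity gives the claim for $A$.

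**Step 2: increments of $s\triangleq\Sigma^{1/2}\nabla V$ are light.** Apply (6) to $s$. The martingale is $\mathsf M_r=\int_0^r\mathsf J\,\mathrm dB$, where $\mathsf J=\Sigma^{1/2}\nabla^2V\,\Sigma^{1/2}$ satisfies $\|\mathsf J\|_{\rm op}\le a$ and $\|\mathsf J\|_F\le h$.

For $\theta\le1/(2a)$, put $u(r)=\theta^2/(1-2a^2\theta^2(\tau-r))$. Then $u\le2\theta^2$ and $u'=-2a^2u^2$. By Itô's formula, the relative drift of $\exp(u(r)|\mathsf M_r|^2-2\theta^2h^2r)$ is

$$u'|\mathsf M_r|^2+u\|\mathsf J\|_F^2+2u^2|\mathsf J^\top\mathsf M_r|^2-2\theta^2h^2\le0.$$

This process is thus a supermartingale, and $\mathbb Ee^{\theta^2|\mathsf M_\tau|^2}\le e^{2\theta^2h^2}$.

It follows that $s(T_\tau)-s(T_{\tau'})$ is light, uniformly over $\tau,\tau'\in[0,1]$. Since $s$ is 1-Lipschitz and $A$ is light, $s(T+\xi)-s(T)$ is light too.

**Step 3: $\langle s(T+\xi)-s(T),s(T)\rangle$ is small.** Let $\phi=|s|^2$. Then $|\Sigma^{1/2}\nabla\phi|\le2|\Sigma\nabla V|$, so (6) and Step 1 show that $\phi(T_1)-\phi(T_0)$ is small. Because $\nabla V$ is 1-Lipschitz,

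$$|\phi(T_1+A)-\phi(T_1)|\le2|\Sigma\nabla V(T_1)|\,|A|+|A|^2,$$

which is also small. The claim now follows from Step 2 and the identity

$$2\langle s(T+\xi)-s(T),s(T)\rangle=\phi(T+\xi)-\phi(T)-|s(T+\xi)-s(T)|^2.$$

**Step 4: $F$ is small.** Take $\xi'$ independent of the diffusion. Put $G(t)=V(t+\xi')-V(t)$, so that $F=G(T_1+A)-G(T_0)$. Define

$$Z_\tau\triangleq\Sigma^{1/2}\nabla G(T_\tau)=s(T_\tau+\xi')-s(T_\tau).$$

The pair $(T_\tau,\xi')$ has the law of $(T,\xi)$, so $Z_\tau$ is uniformly light by Step 2. Applying (6) conditionally on $\xi'$ shows that $G(T_1)-G(T_0)$ is small.

Since $\|\nabla^2G\|_{\rm op}\le2$, the remainder $G(T_1+A)-G(T_1)$ is within $|A|^2$ of

$$\langle\nabla G(T_1),A\rangle=\tfrac12\langle Z_1,s(T_1)\rangle+\tfrac12\Big\langle Z_1,\int_0^1[s(T_\tau)-s(T_1)]\,\mathrm d\tau\Big\rangle.$$

The first term is small by Step 3, and the second is small by Step 2. We have proved

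$$\mathbb Ee^{\theta|F|}\le Ce^{C\theta^2h^2}\qquad(1\le\theta\le c/a).\tag{7}$$

**From $F$ to $\chi$.** By (2) and Jensen's inequality, $\|\chi_x\|_b\le\|e^F-1\|_b$. If $h>c$, then (7) bounds this by $Ce^{Cbh^2}$, which suffices.

If $h\le c$, take $\theta=c/h$ in (7). This is allowed because $a\le h$, and it gives $\|F\|_{2b}\le Cbh$. Hence

$$\|e^F-1\|_b\le\|F\|_{2b}\,\|e^{|F|}\|_{2b}\le Cbh\,e^{Cbh^2}.\qquad∎$$

### A.5 Proof of Theorem 3

The algorithm makes $O(nM^2)$ kernel calls and solves at most $K$ linear systems and one transportation problem. This proves the complexity claim.

Rescale so that $L=1$, and let $\beta=Ce^{Ch^2}\ge1$ with $C$ sufficiently large. By (7), $\mathbb E\hat H(\xi,\xi')^4\le\beta^4$ for independent $\xi,\xi'\sim p$. We will show that $z_j$ estimates

$$m_j(\xi)\triangleq\mathbb E[\mu(T+\xi,X)\mid g(U)=j].$$

Write $\|\cdot\|_M$ for the root mean square over $\xi_1,\dots,\xi_M$. Other norms of functions of $\xi$ are under $p$.

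**Statistical error.** Fix a nonempty group and condition on the covariates. Let $Q_j$ pick one of the group's covariates uniformly and draw $T$ from $f$. Define $S:L^2(Q_j)\to L^2(p)$ by $(S\phi)(\xi)=Q_j[\eta_\xi\phi]$.

The operator $\mathcal H=SS^*$ has kernel $H=\mathbb E[\hat H\mid\xi,\xi']$, and $\operatorname{tr}\mathcal H^2\le\beta^2$. Its trace is also finite, since (2) gives $H(\xi,\xi)\le e^{|\xi|^2}$ and $a<1/2$.

Let $\psi(\xi)=n_j^{-1}\sum_iY_i\eta_\xi(T_i,X_i)$, summing over the group. Its mean is $S\mu$. Its covariance operator is at most $\mathcal H/n_j$, because $\operatorname{Var}\langle\phi,\psi\rangle\le\|S^*\phi\|^2/n_j$.

With $\lambda=n_j^{-1/2}$ and $\mathrm i$ the imaginary unit, define $u=(\mathcal H+\mathrm i\lambda)^{-1}\mathcal H\psi$. If $\lambda_1,\lambda_2,\dots$ are the eigenvalues of $\mathcal H$, the bias–variance decomposition gives

$$\mathbb E\|u-S\mu\|_2^2\le\sup_{t\ge0}\frac{\lambda^2t}{t^2+\lambda^2}+\frac1{n_j}\sum_l\frac{\lambda_l^3}{\lambda_l^2+\lambda^2}\le\frac\lambda2+\frac{\beta^2}{2\lambda n_j}\le\beta^2n_j^{-1/2}.\tag{8}$$

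**Simulating the operator.** By (8), $\mathbb E\|u\|_2\le2\beta$. Since $\psi\ge0$ and $\mathbb E\psi\le1$, Minkowski's inequality gives $\mathbb E\|\mathcal H\psi\|_4\le\beta$. Also $\|\mathcal Hu\|_4\le\beta\|u\|_2$. The equation $\mathrm i\lambda u=\mathcal H\psi-\mathcal Hu$ then implies $\mathbb E\|u\|_4\le3\beta^2/\lambda$.

Let $\mathbf u=(u(\xi_k))_k$. Given the data and $\xi_k$, the entry $(\mathbf{Hu})_k$ averages $M-1$ independent terms with mean $\mathcal Hu(\xi_k)$. Cauchy–Schwarz therefore yields

$$\mathbb E\|\mathbf{Hu}-\mathcal Hu\|_M\le\frac{\beta\,\mathbb E\|u\|_4}{\sqrt{M-1}}\le\frac{3\beta^3}{\lambda\sqrt{M-1}}.\tag{9}$$

**Simulating the right-hand side.** Consider one observed treatment $T$ and one proposal $\xi'=\Sigma\nabla V(T)-\Sigma^{1/2}Z$, with $Z$ standard Gaussian. Its weight satisfies

$$\log\omega=V(T)-V(T-\xi')-\langle\nabla V(T),\xi'\rangle+\tfrac12|s(T)|^2.$$

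Consequently,

$$|\nabla_Z\log\omega|=|s(T-\xi')-s(T)|\le|s(T+\Sigma^{1/2}Z)-s(T)|+|\Sigma\nabla V(T)|,$$

which is light by Steps 1 and 2 of §A.4.

Let $w(T)=\mathbb E[\omega\mid T]=\int\eta_\xi\,p(\mathrm d\xi)$. By (2) and (7), $\mathbb Ew^2\le Ce^{Ch^2}$. By (F3) and Jensen's inequality, $\mathbb E[\omega^3\mid T]\le w(T)^3\Psi(T)$ for a function $\Psi$ with $\mathbb E\Psi\le e^{Ch^2}$. Cauchy–Schwarz now gives $\mathbb E\big[\mathbb E[\omega^3\mid T]^{1/3}\big]\le\beta$.

For an independent $\xi\sim p$, the importance-sampling identity gives $\mathbb E[\omega\hat H(\xi,\xi')^4]\le\beta^4$. Two applications of Hölder's inequality yield

$$\mathbb E\sqrt{\mathbb E[\omega^2\hat H^2\mid T]}\le\mathbb E\Big[\mathbb E[\omega^3\mid T]^{1/4}\,\mathbb E[\omega\hat H^4\mid T]^{1/4}\Big]\le\beta^2.$$

Given the data and $\xi_k$, the entry $y_k$ is unbiased for $\mathcal H\psi(\xi_k)$. The triangle inequality over observations shows that

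$$\mathbb E\|y-\mathcal H\psi\|_M\le\beta^2/\sqrt M.\tag{10}$$

**Combining the errors.** The vector $z_j$ is the real part of $(\mathbf H+\mathrm i\lambda I)^{-1}y$. Since $\mathbf H$ is real and symmetric, this inverse has norm at most $1/\lambda$. Equations 9 and 10, with $M-1=n^3$, give

$$\mathbb E\|z_j-\operatorname{Re}u\|_M\le4\beta^3n^{-1/2}.$$

Given $n_j$, sampling the covariates contributes $\mathbb E\|S\mu-m_j\|_2\le n_j^{-1/2}$. For an empty group the total error is at most 1. Using (8) and $\mathbb E[1/(n_j+1)]\le1/(nq_j)$, we conclude that

$$\mathbb E\|z_j-m_j\|_M\le C\beta^3(nq_j)^{-1/4}.$$

**Transport.** Every feasible plan has $\gamma_{jk}\le1/M$, so Cauchy–Schwarz gives

$$\sum_{j,k}\gamma_{jk}|z_{jk}-m_j(\xi_k)|\le\sum_j\sqrt{q_j}\,\|z_j-m_j\|_M.$$

Since $\sum_jq_j^{1/4}\le K^{3/4}$, the expected regret against the best plan on the sampled nudges is at most $C\beta^3K^{3/4}n^{-1/4}$.

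Finally, take any $\pi\in\Pi$. Label each $\xi_k$ with a group drawn from the conditional law of the group given the nudge under $\pi$. The resulting empirical plan has the same expected reward as $\pi$. Its group marginal is within expected total variation $\frac12\sqrt{K/M}$ of $(q_j)$. Relabeling that much mass makes it feasible, and loses at most the same amount because $0\le m_j\le1$. This last error is absorbed in the stated bound. ∎

### A.6 Proof of Theorem 4

Let $X=U$ be the group label, and put $\sigma^2=h/\sqrt d$. Draw an orthonormal frame $v_1,\dots,v_K$ uniformly. For a small universal constant $\theta$, set

$$\mu(t,j)=\tfrac12+\tfrac\theta2\sin\langle v_j,t\rangle,\qquad\text{so that}\qquad J(\pi)=\frac{\theta}{2\sqrt e}\,\mathbb E_\pi\sin\langle v_U,\xi\rangle.$$

Under every feasible policy, the variables $\langle v_j,\xi\rangle$ are marginally independent $N(0,\sigma^2)$. Replacing the sine by its argument therefore changes the expectation by at most

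$$\tfrac16\,\mathbb E\max_j|\langle v_j,\xi\rangle|^3\le C\sigma^3(\log K)^{3/2}.$$

Assigning each nudge to $\arg\max_j\langle v_j,\xi\rangle$ is feasible by symmetry. This policy has $\mathbb E\langle v_U,\xi\rangle\ge c_0\sigma\sqrt{\log K}$ for a universal $c_0>0$.

Now consider any learner. Given the other directions $v_{-j}$, the vector $v_j$ is uniform on the unit sphere of a space of dimension $d'=\lceil n/K\rceil$. It satisfies the hypothesis of (F4) with variance parameter $1/d'$. Comparing with the model in which $\mu(\cdot,j)=1/2$ gives $I(v_j;\text{data}\mid v_{-j})\le n\theta^2/K$. Hence

$$\mathbb E\,\big|\mathbb E[v_j\mid\text{data},v_{-j}]\big|^2\le2\theta^2.$$

The learner's distribution $\hat\nu_j$ is at most $Kp$, so its mean has norm at most $\sigma\sqrt{2\log K}$, again by (F4). By Cauchy–Schwarz, the learner achieves $\mathbb E\langle v_U,\xi\rangle\le2\theta\sigma\sqrt{\log K}$. Its Bayes regret is therefore at least

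$$\frac\theta{2\sqrt e}\,\sigma\sqrt{\log K}\,\big(c_0-2\theta-C\sigma^2\log K\big).$$

Take $\theta=\min\{1,c_0/4\}$. Since $\sigma^2\le\sqrt{K/n}$, the bracket is at least $c_0/4$ when $n\ge CK^2$. Finally, $d\le3n/K$ gives $\sigma\ge c\sqrt h\,(K/n)^{1/4}$. ∎

### A.7 Proof of Theorem 5

Rescale so that $L_0=1$. Translate by a function of $X$ so that $\mathbb E[T\mid X]=0$, which leaves nudges unchanged. Choose coordinates so that $\xi_1\sim N(0,a_0)$. Define

$$S=\big\{(t,x):t^\top\Sigma t>\mathbb E[T^\top\Sigma T\mid X=x]+h_0^2/2\big\}.$$

Adding an independent $\xi\sim p$ raises the conditional mean of this quadratic form by $\operatorname{tr}\Sigma^2=h_0^2$.

Given $X$, both $T$ and $T+\xi$ are $\sqrt2$-Lipschitz images of the 1-strongly log-concave pair $(T,\Sigma^{-1/2}\xi)$. By (F1) and (F2),

$$\mathbb P[(T,X)\in S]\le\epsilon,\qquad\mathbb P[(T+\xi,X)\notin S]\le\epsilon,\qquad\epsilon\triangleq2e^{-ch_0^2}.$$

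For a sufficiently large constant in the theorem, $\epsilon\le\sqrt{a_0}/(100n)$.

Label the groups by $g=\pm1$, and consider the two responses

$$\mu_\pm(t,x)=\tfrac12\pm\tfrac12\,g\,\mathbf 1_S(t,x)\sin t_1.$$

Their sample laws are within $n\epsilon$ in total variation, and their policy effects satisfy $J_-=-J_+$.

Let $\pi^\pm$ draw $\xi$ from $p$ conditioned on $\operatorname{sign}\xi_1=\pm g$. Both policies are feasible, and their average is untailored assignment. Dropping the indicator therefore costs at most $\epsilon$ in their contrast. Expanding $\sin(T_1+\xi_1)$ gives

$$J_+(\pi^+)-J_+(\pi^-)\ge\mathbb E[\cos T_1]\;\mathbb E[\sin|\xi_1|]-\epsilon\ge\sqrt{a_0}/4-\epsilon.$$

Here $\mathbb E\cos T_1\ge1/2$ by (F1). The bound $\mathbb E\sin|\xi_1|\ge\sqrt{a_0}/2$ follows from $\sin y\ge y-y^3/6$ for $y\ge0$ and from $a_0\le1$.

For every policy, the two regrets sum to $\sup J_+-\inf J_+\ge\sqrt{a_0}/4-\epsilon$. By Le Cam's bound, every learner has expected regret at least

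$$\tfrac12\big(\sqrt{a_0}/4-\epsilon\big)(1-n\epsilon)\ge\sqrt{a_0}/10$$

under one of the two responses. ∎
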